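\documentclass[11pt,oneside]{article}
\usepackage{amsthm, amsmath, amssymb}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\T{\mathcal{T}}
\def\nn{\mathrm{n}}
\def\rr{\mathrm{r}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Geo}{Geo}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Stabilisability of stochastic hypergraph matching with reneging and batch arrivals is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without reneging, linear programming decides whether a stochastic matching model on a hypergraph can be stabilised. Nguyen and Bu\v{s}i\'c observed that reneging makes stability hard to verify.

We prove that no algorithm can decide it. We work in discrete time with i.i.d.\ batch arrivals, and stability means finite mean return times to a finite set. There is a fixed unweighted $3$-uniform hypergraph on which the existence of a stabilising policy is equivalent to the halting problem. Each class either never reneges, or reneges item by item with probability $1/2$ per slot. The input is the arrival law, which is described by finitely many rationals and uses geometric batch sizes. On graphs, the same problem is solvable in polynomial time.

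The stability region itself can be wild. Along a segment joining two such arrival laws, the transition to instability can occur at Chaitin's uncomputable constant. If probabilities may be computable reals, this also happens with bounded batches and, on a weighted hypergraph, with at most one arrival per slot.

The unstabilisable models we build are critical. The stability margin can be computed to any precision, but no algorithm gives a positive a priori lower bound for it that is valid for all stabilisable models.
\end{abstract}

\section{Introduction}

In a series of articles, Nguyen and Bu\v{s}i\'c study when a stochastic matching model on a hypergraph can be stabilised. Items of finitely many classes arrive at random, wait in a buffer, and leave in groups prescribed by the hyperedges. If items wait forever, the answer is linear algebraic: the vector of arrival rates must be interior to the cone spanned by the hyperedges \cite{NB1, NB2, Mathieu}.

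Their third article \cite{NB3} lets some classes renege, and finds that stability then depends on the reneging mechanism and not only on its rates. It asks how the stability of an explicitly given model is to be verified, and argues from examples that this is hard. It also notes that the slack parameter of its policies comes with no effective bound.

This article shows that, with batch arrivals, neither difficulty can be removed.

\subsection{Motivation}

A stability criterion is useful to the extent that it can be evaluated. When a hyperedge contains two reneging classes, two perishable items must be present together, and the rate at which this happens depends on the whole policy. This is the situation in an assembly line with perishable components, or in a quantum switch, where a request is served by two qubits that decohere.

One might hope that the only cost is a longer calculation, since the model has little apparent computing power. The reneging queues return to a bounded set under every policy. Extra reneging items never hurt. Matchings create nothing. Above all, we ask whether \emph{some} policy is stable, so the controller cannot be ordered to run a program. We show that the question is nevertheless undecidable.

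\subsection{Literature review}

Stability on graphs was characterised by Mairesse and Moyal \cite{MM}, and with reneging by Jonckheere et al.\ \cite{JMRS}. Zubeldia et al.\ \cite{ZJM} treated two small hypergraphs with reneging. Bhambay et al.\ \cite{BVW} described the capacity region of networks whose service is a controlled Markov process, by means of average-reward decision problems. Our Lemma \ref{lem:criterion} is a criterion of that kind and serves here only as a tool. We prove it because we need unbounded reneging queues and an exact treatment of the boundary.

The closest hardness result is due to Yan and Varma \cite{YV}: for bipartite matching with Poisson arrivals and exponential patience, the optimal throughput is NP-hard to approximate. Their arrivals are simpler than ours and their result has a gap, whereas our conclusion is undecidability on a fixed hypergraph. In queueing, Gamarnik \cite{Gamarnik} and Gamarnik and Katz \cite{GK} proved stability undecidable under a \emph{prescribed} policy, which is made to simulate a counter machine. We know of no earlier undecidability result for the existence of a stabilising matching policy.

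We borrow two ideas. Piribauer and Baier \cite{PB} prove hardness for Markov decision processes by taking as threshold the rational value of a reference policy, which is optimal exactly when a given sequence has constant sign. Bell \cite{Bell} encodes Diophantine equations in probabilities of the form ``polynomial times exponential''. Our work is to make both ideas operate in a system that can only remove items, at most two reneging ones at a time. Uncomputable critical values are known in other areas, for instance for spin systems \cite{PLC} and Gaussian networks \cite{Wydaeghe}.

\subsection{Contributions and organisation}

We use the discrete-time model of \cite{NB3} with independent reneging. An arrival law is called rational if it is a finite mixture of products of point masses and geometric laws, with rational parameters. Our main result, Theorem \ref{thm:main}, is the following.

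\begin{quote}\itshape
Let $A \subset \Z^n$ be recursively enumerable. There are an unweighted $3$-uniform hypergraph, reneging probabilities in $\{0, \frac12\}$, and rational arrival laws $\mu^{(1)}, \dots, \mu^{(n)}$, such that a mixture $\sum_j x_j \mu^{(j)}$ is stabilisable if and only if $\langle a, x \rangle > 0$ for some $a \in A$.
\end{quote}

The idea is as follows. The non-reneging items arrive at exactly the rates at which a simple base rule consumes them. The model is then stabilisable if and only if the base rule can be beaten, however slightly. The only possible improvement is to keep one particular item for one more slot. Its expected profit is proportional to $2^{-|z|} Q(z)$, where $z$ lists the lengths of some reneging queues and $Q$ is a polynomial of our choice. Since these queues visit every $z$, the arrivals carry out the search for a point where $Q$ is positive.

The article is organised as follows.
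\begin{itemize}
\item Section \ref{sec:prelim} defines the model and recalls the negative solution of Hilbert's tenth problem.
\item Section \ref{sec:prices} relates stability to reward maximisation. It shows that, for rational models, the stability margin is computable and the graph case is polynomial.
\item Section \ref{sec:case} isolates the mechanism above. As a case study, it treats one arrival at a time, with weighted hyperedges and computable real probabilities (Theorem \ref{thm:single}).
\item Section \ref{sec:three} proves the main result.
\item Section \ref{sec:consequences} deduces the undecidability, the absence of an effective bound on the margin, and the uncomputable thresholds.
\item Section \ref{sec:conclusion} discusses the limits of these results.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Matching models}

Let $V$ be a finite set of classes. We identify a class with its unit vector in $\N^V$, and write $|\cdot|$ for the $\ell^1$-norm. A hypergraph $G = (V, E)$ has finitely many hyperedges $e \in \N^V \setminus \{0\}$. It is unweighted and $3$-uniform if each hyperedge is the sum of three distinct classes. A collection $m$ is a multiset of hyperedges, and we also write $m$ for its sum.

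Class $v$ has a reneging probability $\alpha_v \in [0, 1)$. Let $V^\nn = \{v \mid \alpha_v = 0\}$ and $V^\rr = V \setminus V^\nn$. The corresponding parts of a vector $z$ are $z^\nn$ and $z^\rr$. A hyperedge is \emph{pure} if $e^\rr = 0$.

The batches $k(t) \in \N^V$ are i.i.d.\ with law $\mu$, which has mean $\bar\mu$ and finite second moment. We assume that $V^\nn \neq \emptyset$ and that $\bar\mu_u > 0$ for all $u \in V^\nn$.

In slot $t$, the batch $k(t)$ first joins the buffer $Z(t)$. Each item then reneges independently, with probability $\alpha_v$ if it has class $v$, which leaves a buffer $B(t)$. Finally a collection $m \leq B(t)$ is matched, and $Z(t+1) = B(t) - m$.

\subsection{Matching policies}

A policy chooses $m$ from the past and present observations and from independent randomness. It may depend on $(G, \mu, \alpha)$, and it may idle. Let $\mathcal{H}_T$ be the history before slot $T$. Following \cite{NB3}, we call the model \emph{stabilisable} if there are a policy and a finite set $C$ such that, for every initial buffer and every $T$,
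\[
\E\left[\min\{t \geq 0 \mid Z(T+t) \in C\} \mid \mathcal{H}_T\right] < \infty \quad \text{a.s.}
\]

\subsection{Rational models and Diophantine sets}

Let $\Geo(a)$ be the geometric law on $\N$ with mean $a$. Its generating function is $1/(1 + a - as)$.

\begin{definition}
A law on $\N^V$ is \emph{rational} if it is a finite mixture, with rational weights, of product laws whose marginals are point masses or geometric laws with rational means. A model is rational if $\mu$ and $\alpha$ are.
\end{definition}

A rational model has a finite description, so it can be the input of an algorithm. Let $\Delta = \{x \in \R^n_{\geq 0} \mid |x| = 1\}$. Given laws $\mu^{(1)}, \dots, \mu^{(n)}$ and $x \in \Delta$, write $\mu^x = \sum_j x_j \mu^{(j)}$.

\begin{definition}
The data $G, \alpha, \mu^{(1)}, \dots, \mu^{(n)}$ \emph{realise} a set $A \subset \Z^n$ if, for every $x \in \Delta$, the model $(G, \mu^x, \alpha)$ is stabilisable exactly when $\langle a, x \rangle > 0$ for some $a \in A$.
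\end{definition}

We use the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}: for every recursively enumerable $S \subset \N^k$, there is a polynomial $R$ with integer coefficients such that $a \in S$ if and only if $R(a, y) = 0$ for some tuple $y$ of natural numbers.

\begin{lemma}
\label{lem:dioph}
Let $A \subset \Z^n$ be recursively enumerable. There are an odd $d \geq 3$ and integer polynomials $Q_1, \dots, Q_n$ in $d$ variables with the following property. For $x \in \Delta$, the polynomial $Q_x = \sum_j x_j Q_j$ is positive somewhere on $\N^d$ if and only if $\langle a, x \rangle > 0$ for some $a \in A$.
\end{lemma}
\begin{proof}
Take $R$ for the set $\{(a^+, a^-) \in \N^{2n} \mid a^+ - a^- \in A\}$. With $z = (a^+, a^-, y)$, put
\[
Q_j(z) = a_j^+ - a_j^- - (1 + |a^+| + |a^-|)\, R(z)^2.
\]
If $R(z) \neq 0$ then $Q_x(z) < 0$. If $R(z) = 0$ then $Q_x(z) = \langle a^+ - a^-, x \rangle$. Unused variables can be added to make $d$ odd and at least $3$.
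\end{proof}

In Sections \ref{sec:case} and \ref{sec:three}, we fix $A$, these polynomials, and an integer $K \geq 1$ larger than their degrees.

\section{Prices and stability}
\label{sec:prices}

\subsection{Reward problems}

A \emph{reward problem} has reneging classes only. In place of hyperedges it has a finite list of \emph{bundles}, which are non-zero vectors $e$ of items, each with a real reward $r_e$. The dynamics are as before, with state $S(t)$, and a collection $m$ earns the sum $r(m)$ of its rewards. Put
\[
\bar r = \max\{0, \max_e r_e\}, \qquad \kappa = \sum_{v \in V^\rr} \frac{\bar\mu_v}{\alpha_v}.
\]
From the empty state, $\E|S(t)| \leq \kappa$ under every policy. Let $B$ be the buffer obtained from a state $s$ by one round of arrivals and reneging, and define
\[
(\T f)(s) = \E\left[\max_{m \leq B} \big(r(m) + f(B - m)\big)\right].
\]
Then $J_T = \T^T 0$ is the optimal expected reward over $T$ slots.

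\begin{lemma}
\label{lem:gain}
The \emph{gain} $g = \lim_T J_T(0)/T$ exists, and the following hold.
\begin{enumerate}
\item[(i)] $Tg - \bar r \kappa \leq J_T(0) \leq Tg$.
\item[(ii)] Some function $h$ with $-\bar r \kappa \leq h(s) \leq \bar r |s|$ satisfies $\T h \leq h + g$.
\item[(iii)] If $f$ is bounded below and $\T f \leq f + c$, then $g \leq c$.
\item[(iv)] If two batch laws can be coupled with $\E|k - k'| \leq \delta$, their values of $J_T(0)/T$ differ by at most $\bar r \delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $f$ regular if $0 \leq f(s+v) - f(s) \leq \bar r$ for all $s$ and $v$. If $f$ is regular, so is $W(b) = \max_{m \leq b} (r(m) + f(b-m))$. Indeed, $W$ is non-decreasing. An optimal collection at $b + v$ is either feasible at $b$, or becomes so when one bundle containing $v$ is dropped, and in both cases at most $\bar r$ is lost. Hence $\T f$ is regular, and so is every $J_T$.

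In particular $J_{T'}(0) \leq J_{T'}(s) \leq J_{T'}(0) + \bar r |s|$. Therefore
\[
J_T(0) + J_{T'}(0) \leq J_{T+T'}(0) \leq J_T(0) + J_{T'}(0) + \bar r \kappa.
\]
Fekete's lemma, applied to each inequality, gives the limit and (i).

For (ii), take $h = \liminf_T (J_T - Tg)$ and apply Fatou's lemma to $J_{T+1} = \T J_T$. For (iii), we have $J_T \leq \T^T f - \inf f \leq f - \inf f + Tc$. For (iv), regularity of $W$ shows that the two operators differ by at most $\bar r \delta$ on regular functions, and both are non-expansive for the supremum norm.
\end{proof}

\subsection{The stability margin}

Consider a matching model and a vector of \emph{prices} $w \in \R^{V^\nn}$. Each hyperedge $e$ that is not pure gives a bundle $e^\rr$ with reward $\langle w, e^\nn \rangle$. Let $g(w) \geq 0$ be the gain of this reward problem. Since every bundle uses an item, $g$ is Lipschitz with constant $|\bar\mu| \max_e |e|$. It is also positively homogeneous.

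Call $w$ \emph{admissible} if $\langle w, e^\nn \rangle \leq 0$ for every pure $e$. The \emph{margin} of the model is
\[
\varepsilon = \min\left\{g(w) - \langle w, \bar\mu^\nn \rangle \;\middle|\; w \text{ admissible},\ |w| = 1\right\}.
\]

\begin{lemma}
\label{lem:criterion}
A model is stabilisable if and only if $\varepsilon > 0$.
\end{lemma}
\begin{proof}
\emph{Necessity.} Suppose that $\langle w, \bar\mu^\nn \rangle \geq g(w)$ for an admissible $w \neq 0$. Take $h$ from Lemma \ref{lem:gain}(ii), and let $M(z) = \langle w, z^\nn \rangle - h(z^\rr)$. Pure matchings do not decrease $M$. So, under any policy, the conditional drift of $M(Z(t))$ is at least $\langle w, \bar\mu^\nn \rangle - g(w) \geq 0$.

Let $\sigma$ be the hitting time of a finite set $C$, and suppose that $\E \sigma < \infty$. Up to time $\sigma$, this submartingale is dominated by a multiple of $1 + |Z(0)| + \sum_{t < \sigma} |k(t)|$, which is integrable by Wald's identity. Optional stopping gives $M(Z(0)) \leq \max_C M$. However, $\langle w, \bar\mu^\nn \rangle \geq 0$ forces $w$ to have a positive coordinate, so $M$ is unbounded above. Thus $\E\sigma = \infty$ from some initial buffer.

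\emph{Sufficiency.} Suppose that $\varepsilon > 0$. A \emph{plan} is a randomised policy for $T$ slots that makes a bounded number of matchings, uses only those reneging items that arrive during these slots, and treats non-reneging items as always available. The mean numbers of non-reneging items consumed per slot by plans form a convex set in $\R^{V^\nn}$.

The support function of this set is infinite at non-admissible $w$. At admissible $w$ it is at least $g(w) - \bar r \kappa / T$, by Lemma \ref{lem:gain}(i) and by stopping an optimal policy after many matchings. For large $T$ it therefore exceeds $\langle w, \bar\mu^\nn \rangle$ at every $w \neq 0$, so $\bar\mu^\nn$ is interior to the set. Hence there are $\delta > 0$ and, for each $\xi \in \{-1, 1\}^{V^\nn}$, a plan under which $Z^\nn$ has mean increment $-\delta \xi$ over $T$ slots.

Let $D$ bound the number of items used by these plans. Let $X$ denote the increment of $Z^\nn$ over $T$ slots. Choose $\eta > 0$ such that $\eta\, \E\|X\|_2^2 \leq \delta$ under each of these plans and under idling. Then choose $b > D$ such that
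\[
T\Big(|\bar\mu| - \eta (b - D) \min_{u \in V^\nn} \bar\mu_u\Big) \leq -\delta.
\]
Cut time into frames of length $T$. If a frame starts at $z$ with $z_u < D$ for some $u \in V^\nn$, idle. Otherwise run the plan with $\xi_u = 1$ exactly when $z_u \geq b$. This plan is feasible.

Define $\psi \geq 0$ by $\psi(b) = 0$ and $\psi'(y) = \min\{1, \eta(y - b)\}$. As $\psi'$ is $\eta$-Lipschitz, the drift of $\sum_{u \in V^\nn} \psi(z_u)$ over a frame is at most
\[
\sum_{u \in V^\nn} \psi'(z_u)\, \E X_u + \frac\delta2.
\]
In an idle frame the sum is at most $-\delta$, by the choice of $b$. In any other frame it equals $-\delta \sum_u |\psi'(z_u)|$. So the drift is always at most $\delta/2$, and it is at most $-\delta/2$ if some $z_u \geq b + 1/\eta$. The drift of $|z^\rr|$ is at most $T|\bar\mu| - \sum_{v} \alpha_v z_v$. Consequently
\[
\sum_{u \in V^\nn} \psi(z_u) + \frac{\delta\, |z^\rr|}{4T|\bar\mu|}
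\]
has drift at most $-\delta/4$ outside a finite set $C$. By Foster's criterion, the mean time to reach $C$ from the start of a frame is $O(1 + |z|)$. From any other time, the buffer at the end of the current frame has finite conditional mean, which completes the proof.
\end{proof}

\begin{lemma}
\label{lem:computable}
The margin of a rational model can be computed to any prescribed precision. If moreover $|e^\rr| \leq 1$ whenever $e^\nn \neq 0$, as is the case for graphs, stabilisability is decidable in polynomial time.
\end{lemma}
\begin{proof}
Fix a rational $w$. By Lemma \ref{lem:gain}(iv), discarding all batches with more than $D$ items changes $g(w)$ by at most $\bar r\, \E[|k|; |k| > D]$. This is a computable rational that tends to $0$. For the truncated law, $J_T(0)$ is given by a finite dynamic programme, and Lemma \ref{lem:gain}(i) bounds the remaining error. So $g(w)$ is computable. The margin is then the minimum of a computable function, with a known Lipschitz constant, over finitely many rational polytopes.

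Under the extra assumption, it is optimal to put each reneging item that survives its first slot into its best bundle at once, if that reward is positive. Thus $g$, extended by $+\infty$ at non-admissible prices, is the support function of the polyhedron
\[
\Big\{\sum_e \lambda_e e^\nn \;\Big|\; \lambda \geq 0,\ \sum_e \lambda_e e_v \leq (1 - \alpha_v) \bar\mu_v \text{ for all } v \in V^\rr\Big\}.
\]
So $\varepsilon > 0$ if and only if $\bar\mu^\nn$ is interior to this polyhedron. This is tested by one linear programme for each signed coordinate direction.
\end{proof}

\begin{remark}
We do not use Condition (1) of \cite{NB3}, which splits the reneging items among the hyperedges at fixed rates. Such a split can lose capacity. Take hyperedges $u + v_0 + v_j$ for $1 \leq j \leq 4$, with $\alpha_u = 0$ and all other reneging probabilities $\frac12$. Each batch has one $v_0$, one uniformly chosen $v_j$, and one $u$ with probability $\frac15$. Then $g(1) \geq \frac14$, so the model is stabilisable.

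Suppose now that each $v_0$ is reserved for hyperedge $j$ independently with probability $\nu_j$. Pairs that could serve this hyperedge meet at rate at most $\frac{\nu_j}{4} \sum_{t \in \Z} 2^{-|t|-2}$, and these rates sum to $\frac{3}{16} < \frac15$. So that condition is not necessary, if its $\lambda_e^r$ is read as the long-run rate at which reneging parts form.
\end{remark}

\subsection{From rewards to hyperedges}

We now go in the other direction. Take a reward problem whose rewards lie in $\{1, \dots, N\}$, with $N \geq 5$. Add non-reneging classes $u_{-N}, \dots, u_N$, and form a hypergraph with the following hyperedges:
\begin{itemize}
\item for each bundle $e$, the hyperedge $\hat e = e + u_{r_e}$ if $|e| \geq 2$, and $\hat e = e + u_{r_e} + u_0$ if $|e| = 1$;
\item the pure hyperedges $u_a + u_b + u_c$, for distinct $a, b, c$ with $a + b + c = 0$.
\end{itemize}

\begin{lemma}
\label{lem:embed}
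Suppose that some policy for the reward problem, started empty, uses each bundle $e$ at long-run mean rate $\lambda_e$, and that $g_0 = \sum_e \lambda_e r_e > 0$. Extend the batch law to the new classes so that, for some $\theta > 0$,
\begin{equation}
\label{eq:rates}
\bar\mu^\nn = \sum_e \lambda_e \hat e^\nn + \theta \sum_{f \text{ pure}} f.
\end{equation}
Then the margin is non-negative. It is positive if and only if the gain $g$ of the reward problem exceeds $g_0$.
\end{lemma}
\begin{proof}
Write $w_a$ for the price of $u_a$. The given policy shows that $g(w) \geq \sum_e \lambda_e \langle w, \hat e^\nn \rangle$. For admissible $w$, it follows that
\[
g(w) - \langle w, \bar\mu^\nn \rangle \geq -\theta \sum_{f \text{ pure}} \langle w, f \rangle \geq 0.
\]
The last inequality is strict unless $w$ vanishes on every pure hyperedge.

Suppose that it does. Then $w_{-a} = -w_a - w_0$ for $a \geq 1$. Hence $\phi(a) = w_a - w_0$ satisfies $\phi(a+b) = \phi(a) + \phi(b)$ for distinct $a, b \geq 1$ with $a + b \leq N$. From $\phi(2) + \phi(3) = \phi(5) = \phi(3) + 2\phi(1)$ we get $\phi(2) = 2\phi(1)$, and then $\phi(a) = a\phi(1)$ for all $a \geq 1$. The triple $\{-1, -2, 3\}$ now gives $w_0 = 0$. So $w_a = ca$ for all $a$ and some real $c$.

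For these prices, bundle $e$ has reward $c r_e$, and $\langle w, \bar\mu^\nn \rangle = c g_0$. Therefore $g(w) - \langle w, \bar\mu^\nn \rangle$ equals $-c g_0 > 0$ if $c < 0$, and $c(g - g_0)$ if $c > 0$.
\end{proof}

\section{A case study: one arrival at a time}
\label{sec:case}

By Lemma \ref{lem:embed}, we need a reward problem in which a simple policy is optimal if and only if $Q_x \leq 0$ on $\N^d$. We first describe a mechanism for this, and then give its simplest instance.

\subsection{Test systems}

Consider a reward problem with all reneging probabilities equal to $\frac12$. It has three kinds of classes: \emph{counters} $c_1, \dots, c_d$, a \emph{token} $\tau$, and \emph{signals}. We identify $z \in \N^d$ with $\sum_i z_i c_i$. A batch contains a bounded number of tokens and signals.

Let $p, P, L$ be positive integers. The \emph{salvage value} $\rho_v$ is $0$ for a counter, $p$ for the token, and $P$ for a signal. The reward of a bundle $e$ is $\langle \rho, e \rangle$ plus an integer \emph{bonus} in $[0, P]$. A lone token and a lone signal are bundles with bonus $0$, and to use such a bundle is to \emph{sell} the item. Every other bundle contains a signal.

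A buffer is \emph{fresh} if its signals could all have come from one batch. Its counters and tokens are arbitrary. A \emph{base rule} assigns to each fresh buffer $b$ a feasible collection that uses all its tokens and signals. Let $\beta(b)$ be the total bonus of this collection, and let $\Lambda(b) \in \N^d$ be the counters it leaves.

\begin{definition}
These data form a \emph{test system} if the following hold.
\begin{enumerate}
\item[(T1)] $\Lambda(b)$ does not depend on the number of tokens in $b$, and $\beta(b)$ depends on this number only through whether it is zero.
\item[(T2)] Adding an item $c_i$ to $b$ either adds it to $\Lambda(b)$ and leaves $\beta(b)$ unchanged, or leaves $\Lambda(b)$ unchanged and raises $\beta(b)$ by an amount in $[0, L]$.
\item[(T3)] Let $h : \N^d \to \R$ have all its increments $h(z + c_i) - h(z)$ in $[0, L/2]$. At every fresh buffer, the base rule maximises the bonus plus $h(\text{counters left})$ over all feasible collections.
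\item[(T4)] For each $v \in \{c_1, \dots, c_d, \tau\}$, with positive probability the part of a batch that survives its first slot is a single item of class $v$.
\end{enumerate}
\end{definition}

Let $B_z$ be the buffer obtained from the state $z \in \N^d$ by one round of arrivals and reneging. Under the base rule, the state is a Markov chain on $\N^d$ with transition $z \mapsto \Lambda(B_z)$. Call its kernel $\Pi$. The expected bonus due to one more surviving token is
\[
\Theta(z) = \E\left[\beta(B_z + \tau) - \beta(B_z)\right].
\]
Keeping a token instead of selling it loses $p/2$ on average and earns $\Theta(z)/2$. The next lemma says that this comparison alone determines whether the base rule is optimal.

\begin{lemma}
\label{lem:test}
In a test system, $\Pi$ has a unique stationary law $\pi$, and $|\Pi^t \phi(0) - \pi\phi| \leq 2^{1-t} \kappa \|\phi\|_\infty$ for bounded $\phi$. Hence the base rule uses each bundle at a long-run rate $\lambda_e$, equal to its stationary mean. With $g_0 = \sum_e \lambda_e r_e > 0$, we have
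\[
g > g_0 \iff \Theta(z) > p \text{ for some } z \in \N^d.
\]
\end{lemma}
\begin{proof}
Run the base rule from $z$ and from $z + c_i$, with the same arrivals and the same reneging of common items. By (T2), the two copies differ by one item until they meet, and they meet at the latest when this item reneges. Therefore
\[
|\Pi^t \phi(z) - \Pi^t \phi(z')| \leq 2^{1-t} \|\phi\|_\infty |z - z'|.
\]
The mean size of the chain started at $0$ stays below $\kappa$, so there is a stationary law with mean size at most $\kappa$. The assertions on $\pi$ and $\lambda$ follow. Also $g_0 > 0$, because tokens arrive.

\emph{A potential.} Put $\bar\beta(z) = \E\beta(B_z)$, which is bounded, and $h = \sum_{t \geq 0} (\Pi^t \bar\beta - \pi\bar\beta)$. Then
\[
\bar\beta + \Pi h = h + \pi\bar\beta, \qquad g_0 = \pi\bar\beta + \tfrac12 \langle \rho, \bar\mu \rangle.
\]
In the coupling above, the bonuses of the two copies differ in at most one slot. They differ by an amount in $[0, L]$, and only if the extra item survives the first slot. So the increments of $h$ lie in $[0, L/2]$.

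For a state $s$ with counters $z$, let $f(s) = h(z) + \langle \rho, s \rangle$. This function is bounded below and grows at most linearly. For any buffer $b$ and any $m \leq b$,
\begin{equation}
\label{eq:reduced}
r(m) + f(b - m) = \langle \rho, b \rangle + (\text{bonus of } m) + h(\text{counters left}).
\end{equation}
Let $s = z + \ell\tau$, so that the next buffer is fresh. At least one of the $\ell$ old tokens survives with probability $1 - 2^{-\ell}$, independently of $B_z$. By (T1), the base rule gives
\begin{equation}
\label{eq:advantage}
\E\left[r(m) + f(B - m)\right] = f(s) + g_0 + (1 - 2^{-\ell})\, \Theta(z) - \frac{\ell p}{2}.
\end{equation}
By (T3) and \eqref{eq:reduced}, this is also the value of $\T f(s)$.

\emph{Suppose that $\Theta \leq p$.} Since $1 - 2^{-\ell} \leq \ell/2$, we have $\T f \leq f + g_0$ at all states without signals. Now add one signal to an arbitrary state. This raises $f$ by $P$. The signal survives with probability $\frac12$. If it does, it raises $\langle \rho, B \rangle$ by $P$. It raises the maximum of the other two terms of \eqref{eq:reduced} by at most $P$, because a bundle containing it can be dropped and $h$ is non-decreasing. So $\T f$ rises by at most $P$. By induction, $\T f \leq f + g_0$ everywhere, and Lemma \ref{lem:gain}(iii) gives $g \leq g_0$.

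\emph{Suppose that $\Theta(z^*) > p$.} Start empty and follow the base rule, except that nothing is done when the buffer is exactly $z^* + \tau$. At that buffer the base rule only sells the token, so the change does not affect \eqref{eq:reduced}, and \eqref{eq:advantage} still holds. The only state with a token that can occur is $z^* + \tau$. Summing \eqref{eq:advantage}, we find that the expected reward over $T$ slots is
\[
T g_0 + \frac{\Theta(z^*) - p}{2} \sum_{t < T} \P\left[S(t) = z^* + \tau\right] + O(1).
\]

It remains to bound these probabilities from below. By Jensen's inequality, all items of $S(t)$ renege in slot $t$ with probability at least $2^{-\kappa}$. Consider also the following event: in slots $t, \dots, t + |z^*|$, the surviving arrivals are the items of $z^*$ one by one and then a token, and none of these items reneges in those slots. This event is independent of the first, and by (T4) it has a positive probability that does not depend on $t$. On both events no signal is available, so $S(t + |z^*| + 1) = z^* + \tau$. Hence $g > g_0$.
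\end{proof}

Both constructions below use mixtures $\mu^x$ for which $\Pi$ does not depend on $x$. Then $\pi$ does not depend on $x$, and $\lambda$ is linear in $x$. So if each $\mu^{(j)}$ is extended to satisfy \eqref{eq:rates} with the same $\theta$, every $\mu^x$ satisfies \eqref{eq:rates}.

\subsection{Single arrivals and weighted hyperedges}

\begin{theorem}
\label{thm:single}
Every recursively enumerable $A \subset \Z^n$ is realised by a hypergraph with non-negative integer weights, reneging probabilities in $\{0, \frac12\}$, and laws with computable real probabilities that bring at most one item per slot.
\end{theorem}
\begin{proof}
Write $Q_j(z) = \sum_{y \in \{0, \dots, K\}^d} q_j(y) \prod_i \binom{z_i}{y_i}$. The coefficients $q_j(y)$ are integers, and they vanish if some $y_i = K$. Let $\eta = 1/(d+5)$, and let $H$ be a positive multiple of $2/\eta$ that bounds all $|q_j(y)|$. Put
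\[
p = \eta H/2, \qquad L = 8H, \qquad P = 6HKd + 2H.
\]

The signals are $v_1, \dots, v_n$. Under $\mu^{(j)}$, the batch is a single item of class $c_1, \dots, c_d, \tau$ or $v_j$, with probability $\eta$ each. Otherwise it has no reneging item. Besides the lone token, the bundles are, for all $j$ and all $y \in \{0, \dots, K\}^d$,
\[
v_j + y \ \text{ with bonus } 6H|y|, \qquad v_j + y + \tau \ \text{ with bonus } 6H|y| + H + q_j(y).
\]
A fresh buffer has at most one signal. The base rule matches it with as many counter items as possible, and with a token if there is one. It sells the other tokens.

Properties (T1) and (T4) are immediate. Putting one more counter item in the bundle of the signal raises the bonus by an amount in $[4H, 8H] = [L/2, L]$. Putting a token in it does not lower the bonus. This gives (T2) and (T3).

Under $\mu^x$, the buffer $B_z$ contains $v_j$ with probability $x_j \eta/2$. In that case it has no token, and its counters equal $y$ with probability $2^{-|z|} \prod_i \binom{z_i}{y_i}$. Therefore
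\[
\Theta(z) = p + \frac{\eta}{2}\, 2^{-|z|} Q_x(z).
\]

The kernel $\Pi$ does not depend on $x$. The rates $\lambda$ for $\mu^{(j)}$ are computable, by the error bound in Lemma \ref{lem:test}, and they sum to $\eta$. For a small rational $\theta$, the vector \eqref{eq:rates} thus has norm at most $3\eta = 1 - (d+2)\eta$. So it can be obtained by letting at most one non-reneging item arrive, in slots with no other arrival. Lemmas \ref{lem:criterion}, \ref{lem:embed}, \ref{lem:test} and \ref{lem:dioph} complete the proof.
\end{proof}

\subsubsection*{Insight}

The polynomials come from reneging itself, through the binomial coefficients. Two things are still unsatisfactory. The hyperedges are large and weighted, since each must read all $d$ counters. Also, the arrival rates involve the law $\pi$, which need not be rational. This is not enough for a meaningful undecidability result, since even the equality of two computable reals is undecidable. The next section removes both defects.

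\section{Hyperedges of size three}
\label{sec:three}

We now allow only bundles of one or two items. The counters will be read through a parity: adding a vertex at the end of a path enlarges its maximum matching if and only if the path has an odd number of vertices.

\subsection{The construction}

A \emph{type} is a triple $\gamma = (y, \nu, \iota)$ with $y \in \{1, \dots, K\}^d$, $\nu \in \{d-1, d\}$ and $\iota \in \{0, 1\}$. Each type has its own signal classes:
\begin{itemize}
\item a \emph{demand} $v_{\gamma, i, \ell}$ for each counter $1 \leq i \leq d$ and each rank $1 \leq \ell \leq K$;
\item a \emph{spacer} $v_\gamma$, if $\iota = 1$.
\end{itemize}
The \emph{path} of $\gamma$ is the sequence of classes
\[
\tau,\ v_\gamma,\ v_{\gamma, 1, y_1},\ v_{\gamma, 2, y_2},\ \dots,\ v_{\gamma, \nu, y_\nu},
\]
where the spacer is omitted if $\iota = 0$.

Put $p = 1$ and $P = L = 12K$. Besides lone tokens and lone signals, the bundles are:
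\begin{itemize}
\item $c_i + v_{\gamma, i, \ell}$, with bonus $6(2K + 1 - \ell)$;
\item any two consecutive classes of a path, with bonus $6$.
\end{itemize}

A batch has a random type, whose law is chosen in Lemma \ref{lem:theta}. It contains one token, one item of each signal class of that type, and $k_i$ items of class $c_i$. The $k_i$ are i.i.d.\ and independent of the type. With $\zeta = (3/4)^K$, their law is the mixture
\begin{equation}
\label{eq:batch}
\frac{1}{1 + \zeta} \Geo(2) + \frac{\zeta}{1 + \zeta} \Geo(1 - \zeta).
\end{equation}

On a fresh buffer, the base rule has three steps.
\begin{enumerate}
\item For each $i$, serve the present demands of counter $i$ with items $c_i$, in increasing order of rank, until items or demands run out. Call the remaining signals \emph{free}.
\item Take a maximum matching of the path, restricted to the free signals and one token if there is any. To be definite, pair them off greedily, starting from the token's end of the path.
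\item Sell all remaining tokens and signals.
\end{enumerate}

\begin{lemma}
\label{lem:istest}
For every law of the type, this is a test system, and $\Pi$ does not depend on that law.
\end{lemma}
\begin{proof}
Step 1 ignores the tokens. Among the signals of one type, $\tau$ has only one neighbour, so a second token earns no bonus. This gives (T1).

An extra item $c_i$ is either left over or serves one more demand. In the second case it earns between $6K + 6$ and $12K$, and the maximum matching of the path loses at most one pair. This gives (T2). Property (T4) holds because any given part of a batch may renege.

For (T3), take a maximising collection, and apply the following changes while one is possible.
\begin{itemize}
\item If an item $c_i$ is left over and a present demand of counter $i$ is not served, serve it. This earns at least $6K + 6$. It loses at most $6$ from the bundle that contained the demand, and at most $L/2 = 6K$ from $h$.
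\item If a demand of counter $i$ is served and a present one of smaller rank is not, serve the latter instead. This earns at least $6$ and loses at most $6$.
\end{itemize}
Neither change lowers the objective. The first raises the number of served demands, and the second keeps it fixed and lowers their total rank. So the process stops, and the served demands are then those of Step 1. Given these, Step 2 maximises the remaining bonus.

Finally, whatever the type, the counters evolve independently by
\begin{equation}
\label{eq:chain}
z_i \mapsto (Y_i - D_i)^+, \qquad Y_i \sim \Bin(z_i + k_i, \tfrac12), \quad D_i \sim \Bin(K, \tfrac12),
\end{equation}
with $D_i$ independent of $Y_i$.
\end{proof}

\subsection{Encoding a polynomial}

\begin{lemma}
\label{lem:theta}
There are $n$ laws of the type, with rational probabilities, and a constant $c > 0$, such that their mixture with weights $x \in \Delta$ gives
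\[
\Theta(z) = 1 + c\, 2^{-|z|} Q_x(z) \quad \text{for all } z \in \N^d.
\]
\end{lemma}
\begin{proof}
In $B_z$, follow the path from the class after $\tau$, and count the consecutive free signals up to the first class that is not free. Call this number the \emph{run}, and let $F(z)$ be the probability that it is odd. An extra token earns the bonus $6$ exactly when the run is odd and the newly arrived token has reneged. Hence $\Theta = 3F$.

Condition on the type. The demand of rank $\ell$ of counter $i$ is free if and only if it survives and $Y_i$ is at most the number $D \sim \Bin(\ell - 1, \frac12)$ of surviving demands of smaller rank. Let $k'$ be the number of new items $c_i$ that survive. The probability of being free is then
\[
\chi_\ell(z_i) = 2^{-z_i - 1} \sum_{a = 0}^{\ell - 1} \binom{z_i}{a}\, \P[k' + a \leq D].
\]
The law of $k'$ has rational probabilities, and $\P[k' = 0] > 0$. So $2^{z_i} \chi_\ell(z_i)$ is a rational polynomial of degree exactly $\ell - 1$. The products of these polynomials form a basis of the polynomials of degree less than $K$ in each variable. Hence there are rationals $q_j(y)$ with
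\[
2^{-|z|} Q_j(z) = \sum_{y \in \{1, \dots, K\}^d} q_j(y) \prod_{i = 1}^d \chi_{y_i}(z_i).
\]

Demands of different counters are free independently. For the type $(y, \nu, 0)$, the run is therefore odd with probability
\[
O_{y, \nu}(z) = \sum_{a = 1}^{\nu} (-1)^{a+1} \prod_{i = 1}^{a} \chi_{y_i}(z_i).
\]
For the type $(y, \nu, 1)$, the spacer must survive and the rest of the run must be even. This has probability $\frac12 (1 - O_{y, \nu}(z))$. Since $d$ is odd,
\[
O_{y, d}(z) - O_{y, d-1}(z) = \prod_{i = 1}^d \chi_{y_i}(z_i).
\]

Choose a rational $\delta > 0$ with $\delta |q_j(y)| < \frac16$ for all $j$ and $y$. In the $j$-th law, give each type $K^{-d}$ times the following weight:
\[
\begin{array}{c|c|c|c}
(y, d, 0) & (y, d-1, 0) & (y, d, 1) & (y, d-1, 1) \\ \hline
\frac16 + \delta q_j(y) & \frac16 - \delta q_j(y) & \frac13 & \frac13
\end{array}
\]
These probabilities sum to $1$. As $\frac16 O_{y,\nu} + \frac13 \cdot \frac12 (1 - O_{y,\nu}) = \frac16$, we obtain
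\[
F(z) = \frac13 + \delta K^{-d} \sum_y q_j(y) \left(O_{y, d}(z) - O_{y, d-1}(z)\right) = \frac13 + \delta K^{-d}\, 2^{-|z|} Q_j(z).
\]
Finally, $F$ is linear in the law of the type. The lemma follows with $c = 3\delta K^{-d}$.
\end{proof}

\subsection{Rational matching rates}

The law \eqref{eq:batch} was chosen to make the stationary regime explicit.

\begin{lemma}
\label{lem:rational}
For each of the $n$ laws of Lemma \ref{lem:theta}, the rates $\lambda_e$ of the base rule are rational.
\end{lemma}
\begin{proof}
In \eqref{eq:chain}, suppose that $Y_i \sim \Geo(1)$. Then $\P[Y_i \geq D_i] = \E\, 2^{-D_i} = \zeta$. By lack of memory, $(Y_i - D_i)^+$ has generating function
\[
1 - \zeta + \frac{\zeta}{2 - s} = \frac{2 - \zeta - (1 - \zeta)s}{2 - s}.
\]
The generating function of \eqref{eq:batch} is
\[
\frac{1}{1 + \zeta} \left(\frac{1}{3 - 2s} + \frac{\zeta}{2 - \zeta - (1 - \zeta)s}\right) = \frac{2 - s}{(3 - 2s)\,(2 - \zeta - (1 - \zeta)s)}.
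\]
The product is $1/(3 - 2s)$. So the counter has law $\Geo(2)$ after the next arrivals, and law $\Geo(1)$ again after reneging.

Hence, in the stationary regime, the $Y_i$ are independent with law $\Geo(1)$. The collection chosen by the base rule is determined by the type, the surviving signals and token, and the numbers $\min\{Y_i, K\}$. These take finitely many joint values, each with rational probability.
\end{proof}

We can now assemble the main result.

\begin{theorem}
\label{thm:main}
Every recursively enumerable $A \subset \Z^n$ is realised by an unweighted $3$-uniform hypergraph, reneging probabilities in $\{0, \frac12\}$, and rational arrival laws. Each hyperedge has at most two reneging classes, and each unstabilisable mixture has margin $0$.

The same holds with finitely supported arrival laws in place of rational ones, if their probabilities are allowed to be computable reals.
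\end{theorem}
\begin{proof}
The bundles above consist of one class or of two distinct classes, and their rewards lie in $\{1, \dots, 24K + 6\}$. So the hypergraph of Lemma \ref{lem:embed} is unweighted and $3$-uniform.

Let $\mu^{(j)}$ use the $j$-th law of Lemma \ref{lem:theta}. Give the non-reneging classes independent geometric batch sizes, with the means \eqref{eq:rates} for $\theta = 1$. These means are positive, and they are rational by Lemma \ref{lem:rational}. So $\mu^{(j)}$ is rational. By Lemma \ref{lem:istest}, every $\mu^x$ satisfies \eqref{eq:rates}.

By Lemmas \ref{lem:criterion} and \ref{lem:embed}, the model $(G, \mu^x, \alpha)$ has non-negative margin, and it is stabilisable if and only if $g > g_0$. By Lemmas \ref{lem:test} and \ref{lem:theta}, this happens if and only if $Q_x(z) > 0$ for some $z \in \N^d$. Lemma \ref{lem:dioph} gives the first assertion.

For the second, replace \eqref{eq:batch} by the uniform law on $\{0, 1\}$. Lemmas \ref{lem:istest} and \ref{lem:theta} hold with the same proofs, and the rates $\lambda_e$ are computable by Lemma \ref{lem:test}. Obtain the means \eqref{eq:rates} with laws on $\{0, D\}$, for a large integer $D$.
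\end{proof}

\begin{remark}
For the rational laws above, the negative answers do not rely on a large initial buffer. Take the prices $w_a = a$ and the function $M$ from the proof of Lemma \ref{lem:criterion}. Under any policy,
\[
M(Z(1)) \geq \langle w, Z^\nn(0) + k^\nn(0) \rangle - \bar r\, |Z^\rr(0) + k^\rr(0)|.
\]
The batch of class $u_1$ is unbounded, so this exceeds $\max_C M$ with positive probability. On that event, the conditional mean time to reach $C$ is infinite. Thus stability fails from every initial buffer, including the empty one.
\end{remark}

\section{Undecidability and the shape of the stability region}
\label{sec:consequences}

Call $O \subset [0, 1]$ \emph{effectively open} if it is the trace on $[0, 1]$ of the union of a recursively enumerable family of open intervals with rational endpoints. Call a real $\omega$ \emph{lower semicomputable} if the rationals below it form a recursively enumerable set. Chaitin's constant $\Omega \in (0, 1)$ is lower semicomputable but not computable \cite{Chaitin}.

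\begin{theorem}
\label{thm:shape}
Consider unweighted $3$-uniform hypergraphs, reneging probabilities in $\{0, \frac12\}$, and rational laws $\mu^{(j)}$.
\begin{enumerate}
\item[(i)] For every lower semicomputable $\omega \in (0, 1)$, these can be chosen so that, for $s \in [0,1]$, the law $(1 - s)\mu^{(1)} + s\mu^{(2)}$ is stabilisable if and only if $s < \omega$.
\item[(ii)] The sets of the form
\[
\left\{s \in [0, 1] \;\middle|\; (1-s)^2 \mu^{(1)} + 2s(1-s) \mu^{(2)} + s^2 \mu^{(3)} \text{ is stabilisable}\right\}
\]
are exactly the effectively open sets.
\end{enumerate}
If computable real probabilities are allowed, (i) also holds with bounded batches, and it holds on a weighted hypergraph with at most one arrival per slot.
\end{theorem}
\begin{proof}
For (i), let $A = \{(a, a - b) \mid a, b \in \Z,\ b \geq 1,\ a/b < \omega\}$. The inner product of $(a, a - b)$ with $(1 - s, s)$ is $a - bs$. It is positive for some element of $A$ if and only if $s < \omega$. Apply Theorem \ref{thm:main}, or Theorem \ref{thm:single} for single arrivals.

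For (ii), let $O$ be effectively open. For each interval $(a, b)$ of its enumeration, write $(s - a)(b - s)$ in the basis $(1-s)^2$, $2s(1-s)$, $s^2$. Clear the denominators by a positive factor, and put the coefficient vector in $A$. Theorem \ref{thm:main} then yields the set $O$.

Conversely, the margin along such an arc is computable at rational $s$, by Lemma \ref{lem:computable}. It is Lipschitz in $s$ with a computable constant, by Lemma \ref{lem:gain}(iv). So the set where it is positive is effectively open.
\end{proof}

In particular, stability can be lost and regained infinitely often along one parabolic arc of arrival laws. We finally answer the question of verification.

\begin{theorem}
\label{thm:undecidable}
There are a fixed unweighted $3$-uniform hypergraph $G$ and fixed reneging probabilities $\alpha \in \{0, \frac12\}^V$ with the following properties.
\begin{enumerate}
\item[(i)] The set of rational laws $\mu$ for which $(G, \mu, \alpha)$ is stabilisable is recursively enumerable, and complete among such sets under many-one reductions. In particular, it is undecidable.
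\item[(ii)] No algorithm halts on every rational $\mu$ and returns a positive rational that is a lower bound for the margin whenever $(G, \mu, \alpha)$ is stabilisable.
\end{enumerate}
For rational models on graphs, stabilisability is decidable in polynomial time.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:criterion} and \ref{lem:computable}, a stabilisable model is recognised by computing its margin with increasing precision. So the set in (i) is recursively enumerable.

Let $S \subset \{1, 2, \dots\}$ be the halting set. Apply Theorem \ref{thm:shape}(ii) to the union of the intervals $\left(\frac{1}{2i+1}, \frac{1}{2i-1}\right)$ over $i \in S$. The law at $s = \frac{1}{2i}$ is rational and can be computed from $i$. It is stabilisable if and only if $i \in S$. This proves (i).

Given a bound $\delta$ as in (ii), computing the margin to within $\delta/3$ would decide stabilisability, contrary to (i). The statement on graphs is part of Lemma \ref{lem:computable}.
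\end{proof}

\begin{remark}
The reward problem of Section \ref{sec:three} is a matching problem on a graph, with batch arrivals, abandonment and integer rewards, in which some items may also be sold alone. Its value $g_0$ is rational and linear in $x$. So the same proof shows that, on a fixed graph of this kind, one cannot decide whether the optimal long-run reward for a given rational law exceeds a given rational.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For rational models, the difficulty pointed out in \cite{NB3} appears at a precise place. If every hyperedge that serves a non-reneging class has at most one reneging item, stabilisability is a matter of linear programming. If two are allowed, it is equivalent to the halting problem, already on one unweighted $3$-uniform hypergraph. Exact criteria such as Lemma \ref{lem:criterion} exist, but no exact criterion covering these models can be evaluated by an algorithm.

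The obstruction lies on the boundary of the stability region. It must do so, because the margin is computable and its sign can be found whenever it is non-zero. Our results therefore say nothing about weaker notions, such as rate stability, that accept critical models. They do show that there is no computable a priori bound on the precision needed to confirm that a model is stabilisable.

Our hypergraph is very large, and the undecidability result uses correlated batches of unbounded size. With bounded batches we obtain uncomputable thresholds, but our arrival probabilities are then only known to be computable reals. We do not know whether stabilisability is decidable for finitely supported laws with rational probabilities, or for independent Poisson arrivals and exponential patience with rational rates.

\end{document}
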